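# Planar Dynamic Location with Constant Data Is P-Complete for Rational Block Norms with at Least Eight Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single facility moves in the plane and pays both for its relocations and for its distances to time-dependent demand points. For block norms, Maier and Hamacher derived a Finite Dominating Set (FDS) whose size is exponential in the number of time-steps. We prove a limit on how far it can be reduced. Fix a block norm whose unit ball is a rational polygon with at least eight extreme points. Then deciding whether the optimal value is at most a given number is P-complete. This holds even if every time-step has one demand point of weight one, taken from a fixed finite set, and the relocation cost is a sufficiently large even constant. Hence, unless P = NC, no FDS of polynomial size can be computed in NC, even from the complete data. Under the same assumption the number eight is sharp. For rational hexagons the problem is P-complete with binary data, but in NC if either the coordinates or the weights are unary. For rational parallelograms it is always in NC.

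**Keywords:** dynamic location, block norm, finite dominating set, P-completeness

## 1 Introduction

An FDS algorithm works in two stages. It first writes down candidates by a geometric rule, typically by intersecting construction lines, and then selects the best ones. Maier and Hamacher [MH15] found such a rule for the dynamic median problem in the plane. It produces exponentially many candidates in the time horizon $T$, and they propose coincidence and localization results as means of improving the algorithm.

We ask whether some other rule could bring the number of candidates down to a polynomial. Counting alone cannot settle this, since an optimal trajectory is itself an FDS and can be found by linear programming. The question is whether a small FDS can be obtained more easily than the optimum. Rules that intersect lines for a bounded number of rounds, sort, form hulls and compare sums of weights all belong to NC, the class of efficient parallel computations. For block norms with rational extreme points we prove the following classification of the decision problem.

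| Extreme points of the unit ball | Binary data | Unary coordinates or unary weights | Coordinates and weights from suitable fixed finite sets |
|---|---|---|---|
| 4 | in NC | in NC | in NC |
| 6 | P-complete | in NC | in NC |
| 8 or more | P-complete | P-complete | **P-complete** |

The main result is the last entry. It applies, for example, to the norm $\ell_1+\ell_\infty$. Unless P = NC, it excludes every NC rule for an FDS, already when the input is just a word over a fixed finite set of demand points. The first row follows from a classical argument and is included for completeness.

Section 2 reviews earlier work and Section 3 fixes the notation. In Section 4 we encode Boolean circuits in linear programs whose constraints form a path and whose data are constant. Section 5 realizes these programs in the plane, proves the classification and derives its consequences for dominating sets. Section 6 lists open questions.

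## 2 Literature Summary

Dynamic single facility location was studied by Wesolowsky [Wes73]. Ward and Wendell [WW85] formulated median problems with block norms as linear programs. Using the cone conditions of Lefebvre et al. [LMP90], Maier and Hamacher [MH15] obtained an FDS for the model considered here. Maier et al. [MUH18] extended it to polyhedral gauges and to facilities that interact along a tree. On the real line the model contains $L^1$ total variation regularization, for which the data values form an FDS (see Storath et al. [SWU15]). Dong et al. [DLY20] solve linear programs of bounded treewidth to high accuracy in nearly linear sequential time.

For P-completeness we refer to Greenlaw et al. [GHR95]. Linear programming is P-hard by Dobkin et al. [DLR79]. Closest to Section 4 is the work of Lueker et al. [LMR90] on two variables per inequality. There, optimization with a general objective is P-complete, while feasibility is in NC if a tree decomposition of bounded width is given. Corollary 4.7 shows that optimization is P-complete already on a path, with constant coefficients and bounded variables. For integer programs with a path-like matrix and bounded entries, Briański et al. [BLP+25] proved NP-hardness.

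Several known ideas enter the proof. Karloff and Ruzzo [KR89] encoded circuits in subset sums of superincreasing numbers. The folding inequalities are those of the Klee–Minty cube, whose shadows were studied by Gärtner et al. [GHOT13]. Disser and Skutella [DS13] generate signed sums in a parametric flow problem, building on Zadeh [Zad73]. Erasing temporary symbols in reverse order is due to Bennett [Ben73], and combining a program with its dual to fix the optimal value is standard.

The numerical constructions just mentioned have long numbers in their input. In our setting the coordinates are bounded, and so are the dual variables, which lie in fixed multiples of the dual unit ball. The new step is to distribute the computation over two coupled equations, one primal and one dual. Each coefficient in these equations has a bounded number of significant digits, and can therefore be generated while both primal and dual variables stay bounded.

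## 3 Problem Formulations

Throughout, $\gamma$ is a fixed block norm. Its unit ball $B\subset\mathbb R^2$ is a polygon, symmetric about the origin, with $2R$ extreme points, all rational. Their directions are the *fundamental directions*. Constants may depend on $\gamma$.

Given demand points $d_{tm}\in\mathbb Z^2$ and integer weights $w_{tm}\ge0$, $v_t>0$, the problem of [MH15] is to minimize

$$F(X)=\sum_{t=1}^{T-1}v_t\,\gamma(x_{t+1}-x_t)+\sum_{t=1}^{T}\sum_{m=1}^{M}w_{tm}\,\gamma(x_t-d_{tm})\tag{1FDynLoc}$$

over all trajectories $X=(x_1,\dots,x_T)\in\mathbb R^{2T}$. We denote the minimum by $F^*$. The *decision problem* asks whether $F^*\le\bar F$ for a given rational number $\bar F$. It is a linear program and so belongs to P.

A finite set $\mathcal S\subset\mathbb Q^2$ is an *FDS* of an instance if some optimal trajectory lies in $\mathcal S^T$. A list of candidate trajectories, as in [MH15], yields such a set by collecting their positions. We allow $\mathcal S$ to depend on all data, including the weights.

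NC denotes computation by logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. It contains logarithmic space and is contained in polylogarithmic space. P-completeness refers to logspace many-one reductions. We reduce from the following P-complete problem [GHR95]: given a topologically ordered circuit of binary NAND gates with constant inputs, decide whether its output is true. We write $+1$ for true and $-1$ for false, and denote the output by $\omega$.

**Lemma 3.1.** *Given an instance and an FDS, $F^*$ can be computed in NC.*

*Proof.* $F^*$ is the length of a shortest path through $T$ layers, each a copy of the FDS. Multiply the matrices of arc lengths over $(\min,+)$ along a balanced binary tree. □

Let $B^\circ$ be the dual unit ball and $\gamma^\circ$ the dual norm. For $p\in B^\circ$ put

$$\psi_p(x)=\gamma(x)-\langle p,x\rangle,\qquad K(p)=\{x:\psi_p(x)=0\}.$$

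The function $\psi_p$ is subadditive and satisfies $0\le\psi_p\le2\gamma$. The set $K(p)$ is the normal cone of $B^\circ$ at $p$. The extreme points $p$ of $B^\circ$ give the cones spanned by two consecutive fundamental directions. The midpoints of its edges give the rays in the fundamental directions.

## 4 Linear Programs on a Path

### Optimality Conditions

Fix a rational number $\lambda\in(0,1)$. A *path program* has real variables $z_0,\dots,z_N$. Any two consecutive variables are joined by one *instruction* from the table below. One of the two variables is its input $z$ and the other its output $z'$, in either order.

| Instruction | Constraint | Cost | Action on a pair $(y,q)$ |
|---|---|---|---|
| shift$(a)$ | $z'=z-a$ | $0$ | $(y-a,\ q)$ |
| charge$(b)$ | $z'=z$ | $bz$ | $(y,\ q-b)$ |
| down | $z'=\lambda z$ | $0$ | $(\lambda y,\ q/\lambda)$ |
| up | $z'=z/\lambda$ | $0$ | $(y/\lambda,\ \lambda q)$ |
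| fold | $z'\ge\lvert z\rvert$ | $0$ | $(\lvert y\rvert,\ \lvert q\rvert)$, defined only if $yq\ge0$ |

In addition, a variable may carry one *pin*, which prescribes its value. The objective $\operatorname{cost}(z)$ is the sum of the costs. We write $\operatorname{dist}_j(z)$ for the $\ell_\infty$-distance from $(z_{j-1},z_j)$ to the set of pairs allowed by the $j$-th instruction.

The last column of the table propagates a primal value $y$ together with a multiplier $q$.

**Lemma 4.1.** *Suppose that an instruction with cost function $k$ maps $(y,q)$ to $(y',q')$. Then the affine function*

$$\Delta(z,z')=k(z)-k(y)-q(z-y)+q'(z'-y')$$

*is nonnegative whenever $(z,z')$ satisfies the constraint. The coefficients of $z$ and $z'$ have absolute value at most $\max(|q|,|q'|)$. For a fold, $\Delta=|q|z'-qz$.*

*Proof.* For shift and charge, $\Delta=q'\big((z'-y')-(z-y)\big)$. For up and down, $\Delta=q'(z'-y')-q(z-y)$. In these four cases the constraint gives $\Delta=0$. For a fold, $qy=|q||y|$ gives $\Delta=|q|z'-qz$, which is nonnegative if $z'\ge|z|$. □

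A *word* is a sequence of instructions, in which each output is the next input. Call $a=(a_1,\dots,a_m)\ge0$ *superdecreasing* if $a_i\ge\sum_{j>i}a_j$ for all $i$. For two such sequences of equal length define the word

$$\Pi(a,b)=\text{fold},\ \text{shift}(a_1),\ \text{charge}(b_1),\ \dots,\ \text{fold},\ \text{shift}(a_m),\ \text{charge}(b_m).$$

**Lemma 4.2.** *Let $\varepsilon\in\{\pm1\}^m$, $\varepsilon_0=1$, $A_i=\sum_{j\ge i}\varepsilon_ja_j$ and $B_i=\sum_{j\ge i}\varepsilon_jb_j$. The word $\Pi(a,b)$ maps $(A_1,B_1)$ to $(0,0)$. Just before the $i$-th fold the pair is $\varepsilon_{i-1}(A_i,B_i)$, and just after it the pair lies in $[0,2a_i]\times[0,2b_i]$.*

*Proof.* We have $\varepsilon_iA_i=a_i+\varepsilon_iA_{i+1}\in[0,2a_i]$, and likewise for $B_i$. So the fold is defined on $\varepsilon_{i-1}(A_i,B_i)$ and returns $\varepsilon_i(A_i,B_i)$. Subtracting $(a_i,b_i)$ leaves $\varepsilon_i(A_{i+1},B_{i+1})$. □

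**Example 4.3.** For $a=(2,1)$, $b=(3,1)$ and $\varepsilon=(-1,1)$ the pairs are

$$(-1,-2)\to(1,2)\to(-1,2)\to(-1,-1)\to(1,1)\to(0,1)\to(0,0).$$

The word does not depend on $\varepsilon$. Join two such words at their first input. By Lemma 4.1, two sign vectors give an optimal solution if their primal sums agree and their dual sums cancel. We now make these two equations evaluate a circuit.

### Interrelation Between Circuits and Path Programs

Consider strings over $\{\pm1\}$. A *move* replaces consecutive symbols according to one of the rules

$$\alpha\,\beta\ \longleftrightarrow\ \alpha\,\beta\,\alpha,\tag{1}$$

$$\alpha\,\beta\,\tau\ \longrightarrow\ \alpha\,\beta\,\tau\,\chi\,\pi,\qquad\text{where }\ \tau-\alpha-\beta=2\chi+\pi.\tag{2}$$

In (2) the symbols $\chi,\pi\in\{\pm1\}$ are uniquely determined. If $\tau=1$, then $\chi=\mathrm{NAND}(\alpha,\beta)$.

**Lemma 4.4.** *For every circuit there is a sequence of moves $\sigma^0\to\dots\to\sigma^n$ such that $\sigma^0=(1,-1,1)$ and $\sigma^n$ ends with $(1,\omega)$. The last move uses rule (1). The rules, directions and positions of the moves, and the lengths of the strings, are computable in logarithmic space.*

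*Proof.* Suppose that a string ends with $\alpha\beta_1\dots\beta_k$, where $k\ge1$. By $k$ insertions of type (1) this becomes $\alpha\beta_1\alpha\beta_2\alpha\dots\beta_k\alpha$. Now delete the copies of $\alpha$ that follow $\beta_{k-1},\beta_{k-2},\dots,\beta_1$, in this order. Each deletion is a move (1), because the preceding $\alpha$ is still present. The result is $\alpha\beta_1\dots\beta_k\alpha$. Thus a copy of any symbol other than the last can be appended.

For each gate, append copies of its two arguments and of the first symbol $1$, and apply (2) to these three copies. The constants are at positions 1 and 2. After gate $g$ the string has length $5g+3$, and the value of that gate is at position $5g+2$. So the last symbol never has to be copied. Finally, append copies of the first symbol and of the output. All positions depend only on the wiring and are generated by a constant number of counters. □

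Fix a rational number $\theta\in(0,1/8]$ and put $c=\theta-\theta^2+\theta^3$. Call a number *short* if it is $0$ or equals $\mu\theta^r$ with an integer $r\ge1$ and

$$\mu\in\{1,\ 2,\ 1+\theta,\ 1+\theta^2,\ 1-\theta^2,\ 1-\theta^3\}.$$

A nonzero short number is specified by $\mu$ and by $r$ in unary.

**Lemma 4.5.** *From a circuit one can compute in logarithmic space superdecreasing sequences $a,b,a',b'$ of short numbers for which there exist sign vectors $\varepsilon$ and $\eta=(\eta_1,\dots,\eta_m)$ with*

$$\langle a,\varepsilon\rangle=\langle a',\eta\rangle,\qquad\langle b,\varepsilon\rangle+\langle b',\eta\rangle=c,\qquad\eta_{m-1}\eta_m=\omega.\tag{3}$$

*The last entries $a'_m$ and $b'_m$ are powers of $\theta$.*

*Proof.* Take the strings of Lemma 4.4, and let $L$ be their maximum length. The vector $\varepsilon$ consists of the blocks $(-1)^k\sigma^k$ for $k=0,\dots,n$. The vector $\eta$ consists of the blocks $(-1)^{k-1}\sigma^k$ for $k=1,\dots,n$. This gives the third equation. The sign vectors are used only in the analysis and are not computed.

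In both $b$ and $b'$, let the $i$-th entry of block $k$ be $\theta^{kL+i}$. In the second equation the blocks $1,\dots,n$ cancel, and block $0$ contributes $c$.

To define $a$ and $a'$, consider the move between $\sigma^k$ and $\sigma^{k+1}$. The longer string arises from the shorter one by an insertion after some position $\ell$. Give the $i$-th symbol of the shorter string the coefficient $\theta^i$ if $i\le\ell$, and $\theta^{i+1}$ otherwise. Give its counterpart in the longer string the same coefficient. Then proceed as follows.

- For rule (1), the inserted symbol gets the coefficient $\theta^{\ell+1}$. In the shorter string, add $\theta^{\ell+1}$ to the coefficient of $\alpha$.
- For rule (2), the symbols $\chi$ and $\pi$ get $2\theta^{\ell+1}$ and $\theta^{\ell+1}$. In the shorter string, add $-\theta^{\ell+1}$, $-\theta^{\ell+1}$ and $\theta^{\ell+1}$ to the coefficients of $\alpha$, $\beta$ and $\tau$.

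The two strings now have the same weighted sum, and all coefficients are short, with exponents in $\{1,\dots,L\}$. Multiply them by $\theta^{kL}$. Those of $\sigma^k$ form block $k$ of $a$, and those of $\sigma^{k+1}$ form block $k+1$ of $a'$. Block $n$ of $a$ is zero. Both block $k$ of $\varepsilon$ and block $k+1$ of $\eta$ carry the sign $(-1)^k$, so the first equation holds. Since the last move uses rule (1), the entry $a'_m$ has $\mu=1$.

In each of the four sequences the exponents of the nonzero entries increase strictly, except within the pairs $(2\theta^r,\theta^r)$. The entries with exponent greater than $r$ therefore sum to at most $3\theta^{r+1}/(1-\theta)\le\frac37\theta^r$. As $\mu>\frac37$ and $2>1+\frac37$, the sequences are superdecreasing. □

The first equation in (3) performs the moves, and the second hands each string on to the next move.

**Theorem 4.6.** *From a circuit one can compute in logarithmic space a path program, an unpinned variable $z_*$ and a number $\rho\in(0,1]$ such that:*

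*(i) there is a feasible solution of cost $0$ in $[-4,4]^{N+1}$;*

*(ii) $\operatorname{cost}(z)\ge-8\sum_j\operatorname{dist}_j(z)$ for all $z\in\mathbb R^{N+1}$;*

*(iii) every feasible solution of cost $0$ has $z_*=\omega\rho$.*

*There is one pin, of value $0$, and all parameters of shifts and charges lie in $[-2,2]$. Either of the following can be arranged:*

*(A) $\rho=1$, and the parameters belong to a finite set of rationals depending only on $\lambda$;*

*(B) up and down do not occur, and $\rho$ and the parameters are dyadic rationals.*

*Proof.* In case (A) let $\theta\le1/8$ be a fixed power of $\lambda$. In case (B) let $\theta=1/8$. Apply Lemma 4.5, and put $\bar a=\langle a',\eta\rangle$ and $\bar b=\langle b',\eta\rangle$. Define

$$\Pi_1=\text{charge}(-c),\ \Pi(a,b)\qquad\text{and}\qquad\Pi_2=\Pi(a',b').$$

By (3) and Lemma 4.2, the word $\Pi_1$ maps $(\bar a,-\bar b)$ to $(0,0)$, and $\Pi_2$ maps $(\bar a,\bar b)$ to $(0,0)$. All pairs on the way lie in $[-1,1]^2$. The pair before the last fold of $\Pi_2$ is $\omega(a'_m,b'_m)$. In case (B), let $z_*$ be the input of this fold and put $\rho=a'_m$.

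*Constant parameters.* In case (A), write each nonzero entry of the four sequences as $\mu\lambda^r$, and replace

$$\text{shift}(\mu\lambda^r)\ \text{ by }\ \text{up}^r,\ \text{shift}(\mu),\ \text{down}^r,$$
$$\text{charge}(\mu\lambda^r)\ \text{ by }\ \text{down}^r,\ \text{charge}(\mu),\ \text{up}^r.$$

The action on pairs is unchanged. By Lemma 4.2, the first entry of the pair has absolute value at most $2\mu\lambda^r$ before and after the original shift. During the replacement it therefore stays within $2\mu\le4$, while the second entry never exceeds its initial absolute value. For a charge the two entries exchange roles. So all pairs lie in $[-4,4]^2$.

Also, writing $a'_m=\lambda^r$, insert $\text{up}^r,\text{down}^r$ before the last fold of $\Pi_2$. Let $z_*$ be the variable in the middle of this insertion, and put $\rho=1$. The bound on the pairs still holds.

*Dual words.* Let $\Pi^*$ arise from a word $\Pi$ by exchanging shift with charge and up with down, keeping the parameters. If an instruction maps $(y,q)$ to $(y',q')$, then its dual maps $(q,y)$ to $(q',y')$. The table also shows that

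$$(\text{cost of the instruction at }y)+(\text{cost of its dual at }q)=yq-y'q'.\tag{4}$$

Start $\Pi_1^*$ at $(-\bar b,\bar a)$ and $\Pi_2^*$ at $(-\bar b,-\bar a)$. Since $\Pi_2^*$ begins with a fold, it continues exactly as it would from $(\bar b,\bar a)$. Both words end at $(0,0)$.

*The program.* Concatenate

$$\Pi_1\text{ backwards},\qquad\Pi_2,\qquad\Pi_1^*\text{ backwards},\qquad\Pi_2^*.$$

Thus $\Pi_1$ and $\Pi_2$ share their first input, and so do $\Pi_1^*$ and $\Pi_2^*$. The words $\Pi_2$ and $\Pi_1^*$ share their last output, which we pin to $0$.

The first entries of the pairs form a feasible solution $y\in[-4,4]^{N+1}$. Summing (4) along $\Pi_1$ and $\Pi_2$ gives $\operatorname{cost}(y)=-\bar a\bar b+\bar a\bar b=0$. This proves (i).

Now add the functions $\Delta_j$ of Lemma 4.1 over all instructions. The multiplier terms telescope within each word. They vanish at the last outputs, where $q=0$. They cancel at the shared inputs, where the two multipliers are opposite. Hence

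$$\operatorname{cost}(z)=\sum_j\Delta_j\qquad\text{for all }z\in\mathbb R^{N+1}.$$

Each $\Delta_j$ is nonnegative on its constraint set, and its two linear coefficients have absolute value at most $4$. So $\Delta_j\ge-8\operatorname{dist}_j(z)$, which proves (ii).

If $z$ is feasible with cost $0$, then all $\Delta_j$ vanish. At the last fold of $\Pi_2$ we have $q=\omega b'_m\ne0$, so by Lemma 4.1 its input is $\omega$ times its output. The remaining instructions of $\Pi_2$ subtract $a'_m$ from this output and end at the pin. So the output is $a'_m$, the input is $\omega a'_m$, and $z_*=\omega\rho$. □

**Corollary 4.7.** *There is a finite set of rationals for which the following problem is P-complete. Given a linear program with all data in this set, with variables in $[-4,4]$ and with each constraint involving one variable or two consecutive variables, decide whether it has a feasible solution of cost at most $0$.*

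*Proof.* Use case (A) with $\lambda=1/2$, and add the bounds and the pin $z_*=1$. □

## 5 1FDynLoc with Block Norms: Complexity Results

In Sections 5.1 and 5.2 let $R\ge3$. After a fixed rational linear change of coordinates, $\pm(1,0)$, $\pm(1,1)$ and $\pm(0,1)$ are fundamental directions. If $R\ge4$, take four fundamental directions in angular order within an open half-plane, and map the first, second and fourth to the directions $(1,0)$, $(1,1)$ and $(0,1)$. The third then becomes $(1-\lambda,1)$ for a rational $\lambda\in(0,1)$. This is the $\lambda$ that we use.

Put $Q=[-4,4]^2$. For each extreme point $p$ of $B^\circ$, the cone $K(p)$ has interior points, so we can fix a rational point $d(p)$ with $Q\subset d(p)+K(p)$. Then

$$\gamma(x-d(p))\ge\langle p,x-d(p)\rangle,\qquad\text{with equality for }x\in Q.\tag{5}$$

### 5.1 Path Programs in the Plane

Call a nonempty sum $f(u)=\sum_mw_m\gamma(u-d_m)$ with positive weights a *median function*. We first realize a path program by an objective of the form

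$$E(U)=\sum_{s=1}^Sf_s(u_s)+W\sum_{s=1}^{S-1}\psi_{\tilde p_s}(u_{s+1}-u_s).\tag{6}$$

Here the $f_s$ are median functions, each $\tilde p_s$ is the midpoint of an edge of $B^\circ$, and $W$ is a positive integer. We call the points $u_s$ *stations*. A sequence $U$ is *regular* if it lies in $Q^S$ and the second sum in (6) vanishes.

**Lemma 5.1.** *Consider a path program with property (ii) of Theorem 4.6, with rational parameters and pin values in $[-2,2]$, and without up and down if $R=3$. There are an objective (6), a number $C$ and indices $s(0),\dots,s(N)$ such that:*

*(i) $E(U)\ge C$ for all $U$, and equality implies $u_{s(j)}=(z_j,0)$ for a feasible solution $z$ of cost $0$;*

*(ii) if there is a feasible solution of cost $0$ in $[-4,4]^{N+1}$, then $E(U)=C$ for some regular $U$.*

*The number $W$ and the total weight of each $f_s$ are bounded by constants. If the parameters and pin values come from a fixed finite set, then so do the functions $f_s$.*

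*Proof.* The variable $z_j$ is represented by a station $u_{s(j)}$, its *port*, which is constrained to the horizontal axis. Consecutive ports are joined by a gadget.

Write $u\xrightarrow{e}u'$ for the constraint $u'-u\in\mathbb R_{\ge0}e$ on consecutive stations. Write $u\overset{e}{\longleftrightarrow}u'$ for $u'-u\in\mathbb Re$. The latter is expressed as $u\xrightarrow{e}u''\xrightarrow{-e}u'$ with an auxiliary station $u''$, which can always be placed at $u$ or $u'$. Let $u=(z,0)$ and $u'=(z',0)$ be the input and output ports.

- **shift$(a)$.** Use $u\overset{(0,1)}{\longleftrightarrow}g\overset{(1,1)}{\longleftrightarrow}u'$ with $g_2=a$. This forces $g=(z,a)$ and $z'=z-a$. A charge uses the gadget of shift$(0)$.
- **down.** Use $u\overset{(0,1)}{\longleftrightarrow}g\overset{(1-\lambda,1)}{\longleftrightarrow}u'$ with $g_1=g_2$. This forces $g=(z,z)$ and $z'=\lambda z$. For up, exchange the ports.
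- **fold.** Use $u\xrightarrow{(1,1)}g\xrightarrow{(1,0)}h\overset{(0,1)}{\longleftrightarrow}u'$ with $g_1\ge0$ and $h_1\ge h_2$. Then $g=(z+\beta,\beta)$ and $h=(z',\beta)$, where $\beta\ge\max(0,-z)$ and $z'\ge\max(z+\beta,\beta)$. This implies $z'\ge|z|$. Conversely, if $z'\ge|z|$, take $\beta=\max(0,-z)$.

Each gadget thus expresses exactly the constraint of its instruction. If that constraint holds and $|z|,|z'|\le4$, all stations can be placed in $Q$. Since $B$ is symmetric, a gadget can also be traversed backwards.

*Cone constraints.* Every constraint between consecutive stations has the form $u_{s+1}-u_s\in K(\tilde p_s)$. This defines the $\tilde p_s$.

The constraints on single stations, including the pins, are intersections of half-planes $G$ whose boundary has a fundamental direction and contains a point $u_0\in Q$. Let $e$ be an extreme point of $B$ parallel to the boundary, and let $e'$ be the neighbouring extreme point that points into $G$. The two span a cone $K(p)$. For a sufficiently large constant $D$, the point $d=u_0-De$ satisfies

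$$G\cap Q\ \subset\ d+K(p)\ \subset\ G.$$

Replace $u_s\in G$ by $u_s-d\in K(p)$. This keeps all solutions in $Q$ and creates no new solutions.

Give each constraint $x\in K(p)$ the *penalty* $\psi_p(x)$. Let $\Psi_j$ be the sum of the penalties of gadget $j$, including those that keep its two ports on the axis. Let $\Psi$ be the sum of all $\Psi_j$ and of the penalties of the pins.

The constraint $x\in K(p)$ is the linear system $\langle p'-p,x\rangle\le0$, where $p'$ runs over the extreme points of $B^\circ$. Its largest violation is $\psi_p(x)$. Hoffman's theorem [Hof52] states that every matrix $A$ has a constant $H$ such that, whenever $Ax\le b$ is solvable, each $x$ is within $\ell_\infty$-distance $H\|(Ax-b)^+\|_\infty$ of a solution. Every gadget is solvable, and only finitely many matrices occur, since the parameters affect only right-hand sides. So for one integer constant $H$ and all $U$,

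$$\operatorname{dist}_j(z)\le H\,\Psi_j(U),\tag{7}$$

where $z$ denotes the vector of first coordinates of the ports. Put $W=8H+1$.

*The median functions.* Write $\operatorname{cost}(z)=\sum_s\langle c_s,u_s\rangle$. Let $u_s-d_i\in K(p_i)$ be the constraints on station $s$ alone, listed as often as they occur in $\Psi$. Fix linearly independent extreme points $p',p''$ of $B^\circ$, and write

$$c_s-W\sum_ip_i=\kappa'p'+\kappa''p''.$$

Put $w_{\pm p'}=1+\max(0,\pm\kappa')$ and $w_{\pm p''}=1+\max(0,\pm\kappa'')$, and define

$$f_s(u)=W\sum_i\gamma(u-d_i)+\sum_{p\in\{\pm p',\pm p''\}}w_p\,\gamma(u-d(p)).$$

This function has bounded total weight. It depends only on the place of $s$ in its at most two gadgets, on their instructions and on its pin. By (5),

$$f_s(u)\ge C_s+\langle c_s,u\rangle+W\sum_i\psi_{p_i}(u-d_i),$$

with equality on $Q$, where $C_s=-W\sum_i\langle p_i,d_i\rangle-\sum_pw_p\langle p,d(p)\rangle$. With $C=\sum_sC_s$ we obtain

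$$E(U)\ \ge\ C+\operatorname{cost}(z)+W\Psi(U)\ \ge\ C+\Psi(U).$$

The second inequality uses (7) and property (ii) of Theorem 4.6. If $E(U)=C$, then $\Psi(U)=0$ and $\operatorname{cost}(z)=0$, which proves (i). The first inequality is an equation on $Q^S$, which proves (ii). □

### 5.2 1FDynLoc with One Demand Point per Time-Step

The objective (6) has direction-dependent relocation costs and several demand points per station. The next lemma removes both features.

**Lemma 5.2.** *Let $E$ be of the form (6), let $\Omega$ bound the total weight of each $f_s$, and let $v\ge2W+\Omega+1$ be an even integer. There are an instance with $M=1$ and $v_t=v$, times $t(1),\dots,t(S)$ and a number $C'$ such that*

$$F(X)\ge C'+E(x_{t(1)},\dots,x_{t(S)})\qquad\text{for all }X.\tag{8}$$

*Every regular $U$ extends to a trajectory for which equality holds. Each time-step carries either one weighted demand point of some $f_s$ or a point $d(p)$ of weight one.*

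*Proof.* For each $s$, create a *service block* that lists the weighted demand points of $f_s$, one per time-step. Let $t(s)$ be its first time-step.

Between the service blocks $s$ and $s+1$, insert a *transfer block* of $2v$ time-steps with unit weights. Write $\tilde p=\tilde p_s=(p_1+p_2)/2$, where $p_1,p_2$ are the ends of the corresponding edge of $B^\circ$. The demand points of the block are $d(g_1),\dots,d(g_{2v})$, where

$$(g_1,\dots,g_{2v})=(\underbrace{p_1,p_2,\dots,p_1,p_2}_{v},\ \underbrace{-p_2,-p_1,\dots,-p_2,-p_1}_{v}).$$

The partial sums $P_i=g_1+\dots+g_i$ satisfy $P_0=P_{2v}=0$ and $P_v=v\tilde p$. Each equals $k\tilde p$ with $0\le k\le v$, or $k\tilde p+p_1$ with $0\le k\le v-2$. As $v\ge2W+1$, it follows that $\gamma^\circ(P_i-W\tilde p)\le v-W$. Hence

$$v\gamma(h)-\langle P_i,h\rangle\ge W\psi_{\tilde p}(h)\qquad\text{for all }h\in\mathbb R^2.\tag{9}$$

Let $h_0,\dots,h_{2v}$ be the displacements into, within and out of the transfer block. By (5) and summation by parts, their cost plus the service cost of the block is at least

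$$-\sum_{i=1}^{2v}\langle g_i,d(g_i)\rangle+\sum_{i=0}^{2v}\big(v\gamma(h_i)-\langle P_i,h_i\rangle\big),\tag{10}$$

with equality if the positions lie in $Q$. Let $C'$ be the sum of the first terms of (10) over all transfer blocks.

By the triangle inequality, the service cost of service block $s$ is at least $f_s(x_{t(s)})$ minus $\Omega$ times the distance travelled inside that block. After this deduction, each displacement $h$ inside the block still contributes $(v-\Omega)\gamma(h)\ge2W\gamma(h)$. For $s<S$ this is at least $W\psi_{\tilde p_s}(h)$. Together with (9), every displacement $h$ between the times $t(s)$ and $t(s+1)$ contributes at least $W\psi_{\tilde p_s}(h)$. Subadditivity now gives (8).

If $U$ is regular, let the facility move only from $u_s$ to $u_{s+1}$, as displacement $h_v$ of the corresponding transfer block. The second sum in (10) is then $v\psi_{\tilde p_s}(u_{s+1}-u_s)=0$, and equality holds in (8). □

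**Theorem 5.3.** *Let $\gamma$ be a block norm with at least eight extreme points, all rational. There is a finite set $\mathcal A\subset\mathbb Z^2$ such that the following problem is P-complete for every sufficiently large fixed even integer $v$. Given $d_1,\dots,d_T\in\mathcal A$ and a rational number $\bar F$, decide whether*

$$\min_{X\in\mathbb R^{2T}}\ \ v\sum_{t=1}^{T-1}\gamma(x_{t+1}-x_t)+\sum_{t=1}^T\gamma(x_t-d_t)\ \le\ \bar F.$$

*Proof.* Given a circuit, take the program of Theorem 4.6 (A) and add the pin $z_*=1$. Property (ii) is unaffected. If $\omega=1$, the solution from (i) remains feasible. If $\omega=-1$, no feasible solution has cost $0$.

Apply Lemma 5.1. The functions $f_s$ come from a fixed finite set and have rational data. Multiply $E$, and with it $C$ and $W$, by a fixed common denominator of their weights. Then write each term of integer weight $w$ as $w$ terms of weight one. Lemma 5.2 now gives an instance with $M=1$, unit demand weights and relocation cost $v$. Its demand points lie in a finite set that depends neither on the circuit nor on $v$.

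Put $\bar F=C+C'$. If $\omega=1$, there is a regular $U$ with $E(U)=C$, and so a trajectory with $F(X)=\bar F$. Conversely, $F(X)\le\bar F$ implies $E\le C$ at the positions $x_{t(s)}$. By Lemma 5.1 (i), the program then has a feasible solution of cost $0$, so $\omega=1$.

Finally, undo the change of coordinates, and multiply all demand points and $\bar F$ by a fixed positive integer that makes the points integral. Each instruction has been replaced by a bounded number of time-steps according to a finite table, and $\bar F$ is a sum of entries of a finite table. So the reduction runs in logarithmic space. □

### 5.3 Hexagons and Parallelograms

The fourth direction was needed only for up and down. Without it the problem stays hard, but only through long numbers.

**Theorem 5.4.** *Let $\gamma$ be a block norm with rational extreme points.*

*(i) If $R=3$, the decision problem with binary data is P-complete, even for $M=1$ and equal $v_t$.*

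*(ii) If $R=3$, it is in NC when the coordinates are given in unary. It is also in NC when all $w_{tm}$ and $v_t$ are given in unary.*

*(iii) If $R=2$, it is in NC for binary data.*

*Proof.* (i) Take the program of Theorem 4.6 (B), add the pin $z_*=\rho$, and apply Lemmas 5.1 and 5.2 without splitting the weights. As above, $F^*\le C+C'$ if and only if $\omega=1$. All coordinates, weights and summands of $C+C'$ are fixed rational piecewise affine functions of boundedly many dyadic numbers. They have a common denominator that is a constant times a power of two with polynomial exponent. Summing them and scaling the coordinates and weights to integers takes logarithmic space.

(ii) After a change of coordinates and scaling by constants, the demand points are integral and the extreme points of $B$ are $\pm e_i/\alpha_i$. Here $e_1=(1,0)$, $e_2=(0,1)$, $e_3=(-1,-1)$, and the $\alpha_i$ are positive integers. Thus

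$$\gamma(x)=\min\Big\{\sum_i\alpha_i|\xi_i|:\ \sum_i\xi_ie_i=x\Big\},$$

and any two representations $\xi$ of a point differ by a multiple of $(1,1,1)$. Put $\delta_{tm}=(d_{tm},0)\in\mathbb Z^3$. Then

$$F^*=\min_{\xi,\zeta}\ \sum_{t<T}\sum_iv_t\alpha_i\,|\xi_{t+1,i}-\xi_{ti}|+\sum_{t,m,i}w_{tm}\alpha_i\,|\xi_{ti}-\zeta_{tm}-\delta_{tmi}|.\tag{11}$$

Indeed, the objective in (11) is at least $F(X)$ for $x_t=\sum_i\xi_{ti}e_i$. Conversely, given $X$, choose the representations $\xi_1,\xi_2,\dots$ successively so that each difference is a cheapest representation of $x_{t+1}-x_t$, and then choose each $\zeta_{tm}$ optimally.

*Unary coordinates.* Regard each absolute value in (11) as an edge between its two variables, and call the edge tight if its argument is zero. The whole graph is connected. Choose an optimum with as many tight edges as possible. Suppose that the tight edges do not connect all variables, and add a common number to the variables of one component. The objective is linear in this number near $0$, hence constant until a further edge becomes tight. This happens in at least one direction, a contradiction.

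So all differences of variables are integers of absolute value at most $(M+3)T\max\|d_{tm}\|_\infty$. The points $x_t=(\xi_{t1}-\xi_{t3},\,\xi_{t2}-\xi_{t3})$ therefore lie in a grid of polynomial size, and Lemma 3.1 applies.

*Unary weights.* Put $v_T=0$. The dual of (11) maximizes $-\sum\delta_{tmi}\varphi_{tmi}$ subject to

$$|\varphi_{tmi}|\le w_{tm}\alpha_i,\qquad\sum_i\varphi_{tmi}=0,\qquad\Big|\sum_{t'\le t}\sum_m\varphi_{t'mi}\Big|\le v_t\alpha_i.$$

This is a circulation problem with integer capacities on the graph just described, so it has an integral optimum. Order the pairs $(t,m)$ lexicographically. The partial sums of the vectors $\varphi_{tm}\in\mathbb Z^3$ range over a set of polynomial size. Each constraint and each objective term involves at most two consecutive partial sums. Hence $F^*$ is the length of a longest path in a layered graph of polynomial size, and is computed as in Lemma 3.1.

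(iii) After a change of coordinates, $\gamma=\ell_1$, and the problem splits into two problems on the line. Each has an optimum that uses only demand coordinates. To see this, move all variables sharing some other value together, without increasing the objective, until they meet another variable or a demand coordinate. The resulting grid is an FDS with at most $(MT)^2$ points, and Lemma 3.1 applies. □

### 5.4 Consequences for Finite Dominating Sets

**Corollary 5.5.** *Let $\gamma$ be as in Theorem 5.3. For suitable fixed $\mathcal A$ and $v$, the following hold for the instances of that theorem.*

*(i) If an FDS can be computed in NC, then P = NC.*

*(ii) If an FDS can be written to an output tape using work space $T^{o(1)}$, then every problem in P can be solved in space $n^{o(1)}$, where $n$ is the input length.*

*(iii) If, given an instance and a time $t$, one can compute in NC a point within distance $1$ of the position at time $t$ of some optimal trajectory, then P = NC.*

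*Proof.* Part (i) follows from Lemma 3.1 and Theorem 5.3.

For (ii), a halting machine with work space $s\ge\log T$ writes at most $2^{O(s)}$ bits. On an input of this length, the algorithm of Lemma 3.1 runs in space $s^{O(1)}$. Recompute the bits of the FDS whenever they are needed. This solves the P-complete problem of Theorem 5.3 in space $T^{o(1)}$.

For (iii), repeat the reduction without the pin $z_*=1$, and include its demand points in $\mathcal A$. Then $F^*=\bar F$ for every circuit. By (8), Lemma 5.1 (i) and Theorem 4.6 (iii), every optimal trajectory is at $\omega u$ at the time belonging to the port of $z_*$. Here $u\ne0$ is the image of $(1,0)$ under the final change of coordinates. Choose the scaling factor so that $\gamma(u)>1$. Then a point within distance $1$ of $\omega u$ determines $\omega$. □

## 6 Conclusion and Future Research

We have classified the parallel complexity of the planar dynamic median problem for all rational block norms. From eight extreme points on, one unit demand per time-step, taken from a fixed finite set, suffices to make the optimal trajectory evaluate any circuit. Unless P = NC, no combination of coincidence tests, localization results or other rules that runs in NC can replace the FDS of [MH15] by one of polynomial size. The result concerns parallel time and work space. It gives no superlinear lower bound on sequential time.

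Exact optimality is essential. In the instances of Theorem 5.3 we have $F^*=O(T)$, so an optimal trajectory stays within distance $O(T)$ of the origin. Rounding it to a grid of mesh $\epsilon/T$ changes $F$ by $O(\epsilon)$. The optimal value can therefore be approximated in NC to any inverse polynomial error. By Corollary 5.5 (iii), the optimal locations cannot be approximated in NC even within distance $1$, unless P = NC.

Several questions remain open. Our relocation cost $v$ is a large constant, and we do not know the complexity for $M=1$ with all weights, including $v$, equal to $1$. The gadgets use both orientations of each fundamental direction, so asymmetric polyhedral gauges are not covered. Finally, it would be interesting to determine the smallest set $\mathcal A$ that makes the problem hard for $\ell_1+\ell_\infty$.
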